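# A Power-Mean Proof of Consistency for a Sequential Nonparametric Two-Sample Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential two-sample test can be built by predicting which population each new point comes from. Lhéritier and Cazals studied the predictor obtained by mixing a strongly pointwise consistent regressor, with weight $\lambda<1$, and a fair coin. For i.i.d. labelled data, their main theorem gives the almost sure limit of the normalized log loss. It implies that the test is consistent when the mutual information between labels and positions exceeds $-\log\lambda$. Their proof rests on Breiman's extended ergodic theorem. We prove the full statement by trapping the geometric mean of the predictions between two power means of their limit. The argument needs only one product of mean one, Fubini's theorem and bounded convergence. It invokes no ergodic theorem, law of large numbers, martingale convergence theorem or concentration inequality.

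## 1 Introduction

### 1.1 Background

Consider a stream of points in $\mathbb R^d$, each drawn from one of two densities $f_X$ and $f_Y$ according to a random label. If the densities agree, positions are useless for predicting labels. Lhéritier and Cazals [10] turn this observation into a test with optional stopping, which compares the probability a predictor gives to the observed labels with their probability under the null. Their main theorem [10, Thm. 3] determines the almost sure log loss of the predictor built from any strongly pointwise consistent regressor, and deduces a form of consistency.

The difficulty is that the successive losses are dependent, and their laws change as the regressor learns. Known methods for such averages fall into three groups.

The first uses ergodic theory. Following Algoet [1], the proof in [10] extends the data to negative times, trains the regressor on a growing past, and applies Breiman's extension [5] of Birkhoff's theorem.

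The second subtracts from each loss its conditional mean. The centered terms are handled by a strong law for martingale differences, obtained for instance from Azuma's inequality [3] or by betting [14, Ch. 3]. The conditional means are treated separately. This standard route is the simplest earlier one we know for the theorem.

The third combines a regret bound with the classical strong law. It applies to predictors designed to have such a bound, as in [11] and the recent work of Ramdas [13].

### 1.2 Contributions

We make two contributions. First, we replace the ergodic argument by one lemma with a short proof from basic integration theory (Lemma 1). The lemma also supplies the asymptotic equipartition property used in [10] to deduce consistency. Second, our proof runs forward in time. It therefore covers regressors that depend on the order of their training data, for which one step of [10] does not follow from the hypothesis (Remark 1).

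Compared with the martingale route, we keep the elementary step that handles the conditional means and dispense with the strong law. Nothing is centered and no deviation probability is estimated. Their place is taken by the identity $\mathbb E M_n=1$ for a suitable product $M_n$, and by the derivative of a deterministic function at zero.

The ingredients are classical, and we claim only their combination into a proof of this theorem. Normalized powers are the exponential tilting of Chernoff [6] and Wald [16]. Forré [7] uses negative powers to bound the type II error of test supermartingales. The fact that nonnegative variables of mean one grow at most polynomially is used by Barron [4] and in the sandwich proof of Algoet and Cover [2]. The closest argument in spirit is that of Shafer and Vovk [14, Ch. 3], who derive the bounded strong law from small bets of either sign.

Our Theorems 1–3 are numbered like their counterparts in [10]. No result of [10] is assumed.

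## 2 Testing based on Label Prediction

### 2.1 Problem Statement and Notations

Fix $0<\theta_0<1$. A label $L\in\{0,1\}$ equals $0$ with probability $\theta_0$. The position $Z\in\mathbb R^d$ has density $f_X$ given $L=0$, and $f_Y$ given $L=1$.

**Problem. 1.** From i.i.d. copies $W_i=(L_i,Z_i)$ of $(L,Z)$, decide between $H_0: f_X=f_Y$ a.e. and its negation $H_1$.

We write $\nu$ for the law of $(L,Z)$, $\mu$ for the law of $Z$, and $l^n$ for $l_1,\dots,l_n$. Let
$$
P_{\theta_0}(l)\equiv\mathbb P(L=l),\qquad P_{\theta_0}(l^n)\equiv\prod_{i=1}^n P_{\theta_0}(l_i),\qquad P(l|z)\equiv\mathbb P(L=l\mid Z=z).
$$
The symbol $\log$ denotes the logarithm in base 2. The entropies are $H(L)=\mathbb E[-\log P_{\theta_0}(L)]$ and $H(L|Z)=\mathbb E[-\log P(L|Z)]$, and the mutual information is $I(Z;L)=H(L)-H(L|Z)$. The null says that $L$ and $Z$ are independent, so $I(Z;L)>0$ exactly under $H_1$. All functions below are jointly measurable in their arguments.

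### 2.2 Robust Sequential p-value

Given distributions $Q(\cdot|z^n)$ on $\{0,1\}^n$ and a level $0<\alpha<1$, the test rejects $H_0$ as soon as
$$
p_n\equiv\frac{P_{\theta_0}(L^n)}{Q(L^n|Z^n)}\le\alpha. \tag{1}
$$
We call $Q$ *sequential* if $Q(l^n|z^n)=\prod_{i\le n}Q(l_i|l^{i-1},z^i)$, each factor being a probability distribution in $l_i$. For completeness we include the classical argument for validity, which goes back to Ville [15] and Wald [16].

**Theorem. 1.** *If $Q$ is sequential, then $\mathbb P(\exists n: p_n\le\alpha)\le\alpha$ under $H_0$.*

*Proof.* Condition on all the positions. Under $H_0$ this does not change the law of the labels. Let $S$ be the set of finite label sequences at which the test rejects for the first time. No element of $S$ extends another, so they describe disjoint events, whether the labels are generated by $P_{\theta_0}$ or by $Q$. The conditional probability of rejection is therefore
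$$
\sum_{l^n\in S}P_{\theta_0}(l^n)\le\alpha\sum_{l^n\in S}Q(l^n|z^n)\le\alpha. \qquad\blacksquare
$$

## 3 Almost Sure Limits via Power Means

### 3.1 The Sandwich

In the following lemma, $h_i$ is a function learned from the first $i-1$ samples and then evaluated at the next one.

**Lemma. 1.** *Let $W_1,W_2,\dots$ be i.i.d. with law $\nu$. Let the functions $h_i(w)=h_i(w;W_1,\dots,W_{i-1})$ and the nonrandom function $h(w)$ take values in a fixed interval $[a,b]\subset(0,\infty)$. Suppose that, for $\nu$-almost every $w$, $h_i(w)\to h(w)$ a.s. Then*
$$
A_n\equiv\frac1n\sum_{i=1}^n\log h_i(W_i)\longrightarrow\int\log h\,d\nu\quad\text{a.s.}
$$

*Proof.* Fix $t\in\mathbb R$ and set
$$
c_i(t)\equiv\int h_i^t\,d\nu,\qquad c(t)\equiv\int h^t\,d\nu,\qquad M_n\equiv\prod_{i=1}^n\frac{h_i(W_i)^t}{c_i(t)}.
$$
Only the last factor of $M_n$ involves $W_n$, and its integral over $W_n$ is $1$. By induction, $\mathbb E M_n=1$. Hence $\sum_n M_n/n^2$ has finite mean, so its terms tend to zero a.s. In particular, a.s. $M_n\le n^2$ for all large $n$, that is,
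$$
tA_n\le\frac1n\sum_{i=1}^n\log c_i(t)+\frac{2\log n}{n}. \tag{2}
$$

By Fubini's theorem, it holds a.s. that $h_i\to h$ $\nu$-almost everywhere. Bounded convergence then gives $c_i(t)\to c(t)>0$, so the right-hand side of (2) tends to $\log c(t)$. Taking $t=-s$ and $t=s$, with $s>0$, we obtain
$$
\frac{\log c(-s)}{-s}\le\liminf_n A_n\le\limsup_n A_n\le\frac{\log c(s)}{s}\quad\text{a.s.} \tag{3}
$$

Since $h^t=1+t\ln h+O(t^2)$ uniformly in $w$ as $t\to0$, we have $\log c(t)=t\int\log h\,d\nu+O(t^2)$. Thus both ends of (3) tend to $\int\log h\,d\nu$ along the countable sequence $s=1,\frac12,\frac13,\dots$ $\blacksquare$

After exponentiation, (3) places the limit points of the geometric mean $\big(\prod_{i\le n}h_i(W_i)\big)^{1/n}$ between the power means of $h$ of orders $-s$ and $s$.

### 3.2 Consistency via λ-Pointwise Universality

We recall the notion of universality from [10], written with a limit superior so that no limit is presupposed.

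**Definition. 1.** For $0<\lambda\le1$, $Q$ is a *$\lambda$-pointwise universal distribution* ($\lambda$-PUD) if
$$
\limsup_n\,-\frac1n\log Q(L^n|Z^n)\le H(L|Z)-\log\lambda\quad\text{a.s.}
$$

**Theorem. 2** ($\lambda$-consistency). *If $Q$ is a $\lambda$-PUD and $\lambda>2^{-I(Z;L)}$, then $p_n\to0$ a.s. In particular, the test rejects in finite time a.s., and $\mathbb P(p_n\le\alpha)\to1$.*

*Proof.* Lemma 1 with $h_i(l,z)=h(l,z)=P_{\theta_0}(l)$ gives $-\frac1n\log P_{\theta_0}(L^n)\to H(L)$ a.s. Therefore, almost surely,
$$
\liminf_n\,-\frac1n\log p_n\ge H(L)-H(L|Z)+\log\lambda=I(Z;L)+\log\lambda>0. \qquad\blacksquare
$$

## 4 Universality via Strongly Pointwise Consistent Regressors

**From a regressor to a predictor.** Let $m(z)\equiv P(1|z)$. A *regressor* is a sequence of estimates $m_n(z)=m_n(z;W_1,\dots,W_n)$ of $m(z)$, for $n\ge0$. Since they serve as probabilities, they take values in $[0,1]$.

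**Definition. 2.** A regressor is *strongly pointwise consistent* (s.p.c.) if, for $\mu$-almost every $z$, $m_n(z)\to m(z)$ a.s.

Examples based on partitions, kernels and nearest neighbors are given in [8, Ch. 25]. For $0\le\lambda<1$, the smoothed predictor of [10] is
$$
q_i(1,z)\equiv\frac{1-\lambda}{2}+\lambda\,m_{i-1}(z),\qquad q_i(0,z)\equiv1-q_i(1,z).
$$
The associated sequential distribution, and the true conditional probability smoothed in the same way, are
$$
\hat P^\lambda_n(L^n|Z^n)\equiv\prod_{i=1}^n q_i(L_i,Z_i),\qquad P^\lambda(l|z)\equiv\frac{1-\lambda}{2}+\lambda P(l|z).
$$

**Type I error.** Theorem 1 applies to $\hat P^\lambda_n$ for every regressor.

**Type II error.** We can now prove the main theorem. Equation (14) of [10] omits the minus sign on the left of (4), which we restore.

**Theorem. 3.** *For every s.p.c. regressor and every $0\le\lambda<1$, almost surely,*
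$$
\lim_n\,-\frac1n\log\hat P^\lambda_n(L^n|Z^n)=\mathbb E\big[-\log P^\lambda(L|Z)\big]\le H(L|Z)-\log\lambda, \tag{4}
$$
*where $-\log0=+\infty$. Thus $\hat P^\lambda_n$ is a $\lambda$-PUD for $\lambda>0$, and its test is consistent whenever $\lambda>2^{-I(Z;L)}$.*

*Proof.* The functions $h_i=q_i$ and $h(l,z)=P^\lambda(l|z)$ take values in $[\frac{1-\lambda}2,1]$, and
$$
|h_i(l,z)-h(l,z)|=\lambda\,|m_{i-1}(z)-m(z)|.
$$
So Lemma 1 applies and gives the equality in (4). The inequality holds because $P^\lambda(l|z)\ge\lambda P(l|z)$. Consistency follows from Theorem 2. $\blacksquare$

**Remark. 1** (order of the training data). Equation (21) of [10] requires the regressor trained on $W_{-n+1},\dots,W_0$ to converge a.s. This follows from Definition 2 when the regressor is symmetric in its training points, but it can fail otherwise.

For example, take $d=1$ and any s.p.c. regressor, and overwrite $m_n$ by $0$ whenever its first training position lies in $(0,1/n]$. Forward in time, that position is always $Z_1$. Only finitely many estimates change, so the regressor remains s.p.c.

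Backward in time, the first position is $Z_{-n+1}$. Suppose $Z$ is uniform on $[0,1]$ and $m\equiv\frac12$. The overwriting events are then independent with probabilities $1/n$, so infinitely many occur a.s., and the estimates do not converge to $m$. The proof above covers this regressor too.

**Remark. 2** (balanced labels). When $\theta_0=\frac12$, the parameter $\lambda$ is a betting fraction, as in Podkopaev and Ramdas [12, Sec. 2]. Equation (4) and concavity of the logarithm give the usual bound for fractional Kelly [9] betting:
$$
\lim_n\,-\frac1n\log p_n=\mathbb E\log\big(1-\lambda+2\lambda P(L|Z)\big)\ge\lambda\,I(Z;L)\quad\text{a.s.}
$$
In this case, an s.p.c. regressor gives consistency under $H_1$ for every $0<\lambda<1$.

## 5 Conclusion

The almost sure log loss of the smoothed predictor, and with it the $\lambda$-consistency of the test, follow from a single product of mean one. Letting the sample size grow before letting the exponent vanish removes the need for a separate law of large numbers.

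Like the original, the proof is asymptotic. Bounding the number of samples needed to reject would require a quantitative assumption on the regressor, which would enter through the terms $c_i(t)$ in (2).
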